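# A Modified Hommel Procedure for Independent Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Guo used the known null distributions of discrete $p$-values to sharpen the Bonferroni, Holm and Hochberg procedures. They left Hommel's procedure unmodified, and it can reject hypotheses that all three modified procedures retain. We ask whether one procedure can keep the rejections of all four and still control the familywise error rate (FWER). When the true null $p$-values are independent, the answer is yes. We prove a Simes inequality for independent variables with arbitrary known distributions, in which the factor $n/k$ is replaced by a ratio of elementary symmetric polynomials of the distribution functions. The ratio cannot be lowered on an explicit family of heterogeneous configurations. The inequality yields a modified Hommel procedure that contains all four procedures at the same level and takes $O(m^3)$ operations for $m$ hypotheses. Under positive regression dependence, where Hommel's own procedure is valid, the answer is no at every level, already for three hypotheses.

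## 1 Introduction

Exact tests for counts produce $p$-values whose null distributions are discrete, known, and different from one test to another. The procedures of Bonferroni, Holm [13], Hochberg [11] and Hommel [14] ignore this information. They form a chain in which each rejects everything rejected by the one before. The last is the closure of the Simes test [19].

Tarone [20], Hommel and Krummenauer [15] and Roth [18] improved the first three procedures by using the smallest attainable $p$-values. The whole null distributions enter the minimum-$p$ and Šidák-type methods of Westfall and Wolfinger [21] and Döhler [2]. Zhu and Guo [22] used them to define modified Bonferroni, Holm and Hochberg procedures; see also He and Heyse [8]. These do not dominate Hommel's procedure. An analyst must therefore choose in advance between the gain from discreteness and the gain from the Simes test.

The obstacle is the lack of a suitable discrete Simes inequality. The obvious candidate, due to Heyse [10], compares $k^{-1}\sum_jF_j(P_{(k)})$ with $\alpha$, where $F_j$ is the null distribution function of the $j$th $p$-value. It can exceed its level even under independence [9, 3]. The closest valid results are the false discovery rate bounds of Döhler, Durand and Roquain [3], which give tests of the global null. Périer et al. [17] derive a heterogeneous Simes-like inequality from false discovery rate control and use it for confidence envelopes. We know of no earlier test that contains both the Simes test and the modified Bonferroni test at the same level for all null distributions. Remark 3.1 shows that the bounds of [3] cannot supply one.

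In this paper we ask whether the analyst has to choose, and we obtain three results.

1. For independent $p$-values with arbitrary known null distributions, we prove a new Simes inequality (Theorem 3.1). It cannot be improved on a family of heterogeneous configurations (Proposition 3.1).
2. We construct a modified Hommel procedure that controls the FWER when the true null $p$-values are independent (Theorem 3.2). On every data set it rejects all hypotheses rejected by Hommel's procedure or by any of the three procedures of [22] (Theorem 3.3).
3. Under positive regression dependence, no procedure has both properties for all null distributions (Theorem 3.4).

Section 2 fixes notation and recalls the existing procedures. Section 3 states the results, Section 4 gives an example, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminary

Let $H_1,\dots,H_m$ have $p$-values $P_1,\dots,P_m$, and let $I_0$ index the true hypotheses. Write $\mathbb P_i$ for the set of attainable values of $P_i$, and $F_i$ for its distribution function under $H_i$. The ordered $p$-values are $P_{(1)}\le\dots\le P_{(m)}$, with corresponding $H_{(i)}$ and $F_{(i)}$. We use the marginal model of [22].

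**Assumption 2.1.** Each $F_i$ is known and satisfies $F_i(u)\le u$ on $[0,1]$, with equality for $u\in\mathbb P_i$. Moreover, $P_i\in\mathbb P_i$ whether or not $H_i$ is true.

Uniform $p$-values are included by taking $\mathbb P_i=[0,1]$. We consider two dependence conditions.

**Assumption 2.2 (Independence).** The $P_i$, $i\in I_0$, are mutually independent.

**Assumption 2.3 (Positive regression dependence, PRDS [1]).** For each $i\in I_0$ and each bounded nondecreasing $\phi$, the expectation $E\{\phi(P_1,\dots,P_m)\mid P_i\le u\}$ is nondecreasing in $u$.

Assumption 2.2 places no restriction on the false null $p$-values. For conditional tests, such as Fisher's exact test, the assumptions are understood conditionally on the margins.

Fix $\alpha\in(0,1)$. A procedure strongly controls the FWER if, whatever $I_0$ is, it rejects a true hypothesis with probability at most $\alpha$. We state the procedures of [22] through their adjusted $p$-values.

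**Procedure 2.1 (Modified Bonferroni, Holm and Hochberg [22]).** Put $A_r=\sum_{j=r}^mF_{(j)}(P_{(r)})$.

- The modified Bonferroni procedure rejects $H_i$ if $\sum_{j=1}^mF_j(P_i)\le\alpha$.
- The modified Holm procedure rejects $H_{(i)}$ if $A_r\le\alpha$ for all $r\le i$.
- The modified Hochberg procedure rejects $H_{(i)}$ if $A_r\le\alpha$ for some $r\ge i$.

The three rejection sets increase in the order listed.

**Procedure 2.2 (Hommel [14]).** Let $h$ be the largest $n\in\{1,\dots,m\}$ such that $P_{(m-n+k)}>k\alpha/n$ for all $k=1,\dots,n$, with $h=0$ if there is none. Reject $H_i$ if $hP_i\le\alpha$.

Let $P_{(k:I)}$ be the $k$th smallest $p$-value with index in $I$. Hommel showed that Procedure 2.2 rejects $H_i$ exactly when every $I\ni i$ is rejected by the Simes test, that is, when $\min_k|I|P_{(k:I)}/k\le\alpha$ for every such $I$. It controls the FWER under either Assumption 2.2 or Assumption 2.3 [19, 1].

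## 3 Proposed Procedures for Discrete Data

### 3.1 A new intersection test

For a nonnegative vector $y$, write $y_S=\prod_{j\in S}y_j$, and let $e_k(y)=\sum_{|S|=k}y_S$ be its $k$th elementary symmetric polynomial. Thus $e_0=1$, and $e_k=0$ when $k$ is negative or exceeds the length of $y$. Put $q_k(y)=e_k(y)/e_{k-1}(y)$, with $0/0=0$.

For $x\in[0,\infty)^n$, let $x^*$ be its largest coordinate, and let $x'$ be the vector left after one largest coordinate is deleted. Define
$$
\rho_k(x)=x^*+q_k(x'),\qquad k=1,\dots,n. \tag{1}
$$
Equivalently, $\rho_k(x)=e_k(x)/e_{k-1}(x')$ whenever the denominator is positive.

**Lemma 3.1.**

(i) The function $\rho_k$ is symmetric, nondecreasing in each coordinate, and unchanged by appending zeros. Also $\rho_{k+1}\le\rho_k$.

(ii) $\frac1k\sum_jx_j\le\rho_k(x)\le\frac1k\sum_jx_j+(1-\frac1k)x^*$. In particular, $\rho_1(x)=\sum_jx_j$.

(iii) $\rho_k(x)\le nx^*/k$, with equality if all coordinates are equal.

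(iv) $\rho_k(x)\le x^*+\sum_{j\notin B}x_j$ for every set $B$ of $k$ indices.

Write $F_I(u)=(F_j(u))_{j\in I}$.

**Procedure 3.1 (Modified Simes).** For nonempty $I$, reject $\bigcap_{i\in I}H_i$ if
$$
\tilde P_I=\min_{1\le k\le|I|}\rho_k\bigl(F_I(P_{(k:I)})\bigr)\le\alpha .
$$

**Theorem 3.1.** *If the $P_i$, $i\in I$, are independent with arbitrary distribution functions $F_i$ on $[0,1]$, then $\Pr(\tilde P_I\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.*

By Lemma 3.1(ii), the term $k=1$ of $\tilde P_I$ is the modified Bonferroni statistic. Under Assumption 2.1, part (iii) shows that each term is at most the corresponding Simes term. Part (ii) also shows that the $k$th term exceeds Heyse's by at most $(1-1/k)P_{(k:I)}$.

The next result shows that the particular rational function in (1) is needed.

**Proposition 3.1.** *Let $k\ge2$, $d\ge1$, $r\ge kd$ and $n=r+d$. Let $x=(t,\dots,t,z_1,\dots,z_d)$ have $r$ coordinates equal to $t$, where $0<z_j<t$ and $\rho_k(x)<1$. Suppose that $\psi_1,\dots,\psi_n$ are nondecreasing functions on $[0,1]^n$ with $\psi_l\le\rho_l$ for all $l$ and $\psi_k(x)<\rho_k(x)$.*

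*Then Theorem 3.1 fails with $\psi$ in place of $\rho$, for some $\alpha$ and some discrete distributions with $F_j(u)\le u$. If all $z_j\ge(1-k^{-2})t$, these distributions can be chosen to satisfy Assumption 2.1.*

For example, $\rho_2(t,t,z)=t+tz/(t+z)$ cannot be lowered at any $0<z<t\le 2/3$. Heyse's value $t+z/2$ is smaller, which recovers the known failure of his test.

### 3.2 A new Hommel-type procedure

The closure principle [16] turns Theorem 3.1 into a FWER controlling procedure, but it involves $2^m-1$ tests. Since the $F_j$ differ, the hardest intersection of a given size need not consist of the largest $p$-values. We therefore give a conservative shortcut, which replaces Hommel's single number $h$ by one bound for each threshold.

For $u\in[0,1]$, let $R(u)=\{j:P_j\le u\}$. For $1\le k\le|R(u)|$, let $x(u,k)$ be the vector formed by all the values $F_j(u)$ with $j\notin R(u)$ and the $k$ largest values $F_j(u)$ with $j\in R(u)$. Put
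$$
\kappa(u)=\max\{k:1\le k\le|R(u)|,\ \rho_k(x(u,k))>\alpha\},\qquad\max\emptyset=0 .
$$

**Procedure 3.2 (Modified Hommel).**

1. Call $I\subseteq\{1,\dots,m\}$ *feasible* if $|I\cap R(u)|\le\kappa(u)$ for every $u\in\{P_1,\dots,P_m\}$.
2. Reject $H_i$ unless some feasible set $I$ containing $i$ has $\sum_{j\in I}F_j(P_i)>\alpha$.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\alpha$ the set $I_0$ is feasible and Procedure 3.2 rejects no true hypothesis. In particular, the procedure strongly controls the FWER at level $\alpha$.*

The numbers $\kappa(P_i)$ are thus simultaneous upper confidence bounds for the numbers of true hypotheses in the sets $R(P_i)$, in the sense of Goeman and Solari [7].

**Theorem 3.3.** *Under Assumption 2.1, Procedure 3.2 rejects every hypothesis rejected by Hommel's procedure or by the modified Bonferroni, Holm or Hochberg procedure. If $F_1=\dots=F_m$, it coincides with Hommel's procedure.*

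Under independence, one may therefore run Hommel's procedure and the modified Hochberg procedure, each at the full level $\alpha$, and report the union of their rejections. In [22], FWER control of the modified Hochberg procedure alone was proved for identically distributed null $p$-values and for two hypotheses with two-point supports.

### 3.3 Positive dependence

Hommel's procedure is valid under PRDS, and the modified Bonferroni procedure is valid under any dependence. Under PRDS, however, their rejections cannot be combined.

**Theorem 3.4.** *Let $\alpha\in(0,1)$ and $2\alpha/5<a<\alpha/2$. There are three true null $p$-values satisfying Assumptions 2.1 and 2.3, with*
$$
\mathbb P_1=\{a,2\alpha/3,\alpha,1\},\qquad\mathbb P_2=\{a,\alpha,1\},\qquad\mathbb P_3=\{\alpha/2,\alpha,1\},
$$
*for which every procedure containing the level-$\alpha$ rejections of both Hommel's procedure and the modified Bonferroni procedure has*
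$$
\mathrm{FWER}\ge\alpha+(1-\alpha)\Bigl(\frac{5a}4-\frac\alpha2\Bigr)>\alpha .
$$

As $a\uparrow\alpha/2$, the bound tends to $\alpha+\alpha(1-\alpha)/8$, which is about $0.056$ at $\alpha=0.05$. The distribution in the proof is even multivariate totally positive of order two.

**Remark 3.1.** For $n$ independent true nulls and critical values $c_1\le\dots\le c_n$, the step-up bound of [3] on the probability of any rejection is the smaller of
$$
\sum_{j=1}^n\max_k\frac{F_j(c_k)}k\qquad\text{and}\qquad\max_k\ \max_{|A|=n-k+1}\ \frac1k\sum_{j\in A}\frac{F_j(c_k)}{1-F_j(c_n)} .
$$
Take independent $p$-values with the marginals of Theorem 3.4. A step-up test containing the Simes and modified Bonferroni tests needs $c_1\ge a$ and $c_3\ge\alpha$. The two expressions are then at least $2a+\alpha/3$ and $2a/(1-\alpha)$. Both exceed $\alpha$ when $a$ is close to $\alpha/2$, whereas Procedure 3.1 contains both tests and has level $\alpha$.

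### 3.4 Statistical and computational properties

As in [22], a procedure is *$\alpha$-consistent* if raising $\alpha$ never removes a rejection. It is *$p$-value monotone* if lowering $p$-values never removes one.

**Proposition 3.2.** *Under Assumption 2.1, Procedure 3.2 is $\alpha$-consistent and $p$-value monotone. Given the numbers $F_j(P_i)$, all its decisions can be computed with $O(m^3)$ arithmetic operations and comparisons.*

Step 2 is carried out greedily. If $\{i\}$ is not feasible, reject $H_i$. Otherwise start from $\{i\}$, scan the other indices in decreasing order of $F_j(P_i)$, and add each one that keeps the set feasible. Reject $H_i$ if the sum of $F_j(P_i)$ over the final set is at most $\alpha$.

## 4 An Example with Event Counts

The comparisons in Theorem 3.3 hold for every data set. The following artificial example shows that Procedure 3.2 can reject strictly more than the union of its competitors.

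Four independent event types are compared between two groups by one-sided binomial exact tests, so that $P_i=\Pr\{\mathrm{Bin}(X_{i1}+X_{i2},1/2)\le X_{i1}\}$. Take $\alpha=0.05=51.2/1024$.

| $i$ | $X_{i1}$ | $X_{i2}$ | $P_i$ | $1024\,F_i(P_1)$ | $1024\,F_i(P_2)$ |
|---|---|---|---|---|---|
| 1 | 1 | 8 | 0.0195 | 20 | 20 |
| 2 | 3 | 11 | 0.0287 | 6.625 | 29.375 |
| 3 | 5 | 5 | 0.6230 | 11 | 11 |
| 4 | 3 | 3 | 0.6563 | 16 | 16 |

Hommel's procedure has $h=4$ and rejects nothing. The three procedures of [22] also reject nothing, since $A_1=53.625/1024$, $A_2=56.375/1024$ and $A_3,A_4>0.6$.

For Procedure 3.2 we have $R(P_2)=\{1,2\}$ and
$$
1024\,\rho_2(x(P_2,2))=29.375+\frac{20\cdot16+20\cdot11+16\cdot11}{20+16+11}\approx44.6<51.2 .
$$
Hence $\kappa(P_2)\le1$, and every feasible set containing 1 lies in $\{1,3,4\}$. Since $20+11+16=47<51.2$, the hypothesis $H_1$ is rejected.

## 5 Conclusions

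For independent true null $p$-values, the modified procedures of Zhu and Guo extend to a modified Hommel procedure that loses none of their rejections and none of Hommel's. Under PRDS this is impossible in general.

The results have several limits. Procedure 3.2 is a shortcut, and we do not claim that it equals the full closure of Procedure 3.1. Like Hommel's procedure, it does not dominate Šidák-type methods, and we do not claim that Procedure 3.1 dominates the tests of [3, 17]. Proposition 3.1 gives optimality of $\rho_k$ only on the stated family. We have not determined whether the step-up procedure based on $\rho_k$ controls the false discovery rate when some hypotheses are false.

## 6 Appendix

### 6.1 Proof of Lemma 3.1

We use Newton's inequality in the weak form $e_k(y)^2\ge e_{k-1}(y)e_{k+1}(y)$ for nonnegative $y$.

(i) Symmetry and invariance under appending zeros are clear. If a coordinate $v\ge0$ is appended to $y$, then
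$$
q_k(y,v)=\frac{e_k(y)+v\,e_{k-1}(y)}{e_{k-1}(y)+v\,e_{k-2}(y)} .
$$
When $e_{k-1}(y)=0$, this is zero for all $v$. Otherwise its derivative in $v$ has the sign of $e_{k-1}(y)^2-e_k(y)e_{k-2}(y)\ge0$. So $q_k$ is nondecreasing in each coordinate. Sorting preserves the coordinatewise order, so $\rho_k$ is nondecreasing too. Newton's inequality also gives $q_{k+1}\le q_k$.

(ii) We have
$$
k\,e_k(x')=\sum_{|T|=k-1}x'_T\sum_{j\notin T}x'_j ,
$$
and each inner sum lies between $\sum_jx_j-kx^*$ and $\sum_jx_j-x^*$. This proves (ii) when $e_{k-1}(x')>0$. Otherwise $\rho_k(x)=x^*$ and $x$ has fewer than $k$ positive coordinates, so (ii) again holds.

(iii) Directly, $\rho_k(t,\dots,t)=t+t(n-k)/k=nt/k$. Now apply (i).

(iv) It suffices to let $B$ index the $k$ largest coordinates, including the deleted one. Every set of $k$ coordinates of $x'$ then contains an index outside $B$. Hence $e_k(x')\le e_{k-1}(x')\sum_{j\notin B}x_j$. ∎

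### 6.2 Proof of Theorem 3.1

We first reduce to the case in which one $p$-value is stochastically smaller than all the others. We then compare the test with the same test after that $p$-value is made as small as possible. The latter device is standard for step-up procedures [1, 3]. The reduction changes two distributions at a time, in the spirit of Hoeffding [12].

For $c_1\le\dots\le c_n$ and independent $P_1,\dots,P_n$, let
$$
E=\{P_{(k)}\le c_k\text{ for some }k\}.
$$

**Lemma 6.1.** *Replacing the distribution functions $F_1,F_2$ by $\max(F_1,F_2)$ and $\min(F_1,F_2)$, while keeping independence, does not decrease $\Pr(E)$.*

*Proof.* Condition on $P_3,\dots,P_n$ and put $M_k=\#\{j\ge3:P_j\le c_k\}$. If $M_k\ge k$ for some $k$, then $E$ occurs whatever $P_1$ and $P_2$ are. Otherwise put
$$
s=\max\{c_k:M_k\ge k-1\},\qquad t=\max\{c_k:M_k\ge k-2\}.
$$
Both sets contain $c_1$, and $s\le t$. The event $E$ becomes
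$$
\{\min(P_1,P_2)\le s\}\cup\{\max(P_1,P_2)\le t\}.
$$
With $a_j=F_j(s)$ and $b_j=F_j(t)$, its probability is
$$
a_1+a_2-a_1a_2+(b_1-a_1)(b_2-a_2)=a_1+a_2+b_1b_2-(a_1b_2+a_2b_1).
$$
The replacement sorts both $(a_1,a_2)$ and $(b_1,b_2)$ in decreasing order. This preserves $a_1+a_2$ and $b_1b_2$. By the rearrangement inequality, it does not increase $a_1b_2+a_2b_1$. ∎

The next lemma is a form of Efron's monotonicity theorem [5] for Bernoulli variables conditioned on their sum. We include a direct proof.

**Lemma 6.2.** *Let $y$ be a nonnegative vector. Let $f$ and $g$ be functions on its index sets of sizes $k$ and $k-1$ respectively, with $f(S)\le g(T)$ whenever $T\subset S$. Then*
$$
\sum_{|S|=k}y_Sf(S)\le q_k(y)\sum_{|T|=k-1}y_Tg(T).
$$

*Proof.* If $e_k(y)=0$, both sides vanish. Otherwise the claim is equivalent to
$$
\sum_{|S|=k,\ |T|=k-1}y_Sy_T\{g(T)-f(S)\}\ge0 .
$$
Group the pairs $(S,T)$ by their intersection $C$ and symmetric difference $D$. Here $|D|=2d+1$ with $d=k-1-|C|$. The contribution of one group is
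$$
y_C^2\,y_D\Bigl\{\sum_{B\subseteq D,\ |B|=d}g(C\cup B)-\sum_{A\subseteq D,\ |A|=d+1}f(C\cup A)\Bigr\}.
$$
Each $A$ contains $d+1$ of the sets $B$, and each $B$ lies in $d+1$ of the sets $A$. Summing $f(C\cup A)\le g(C\cup B)$ over all pairs $B\subset A$ shows that the contribution is nonnegative. ∎

*Proof of the theorem.* Take $I=\{1,\dots,n\}$.

**Step 1: fixed critical values.** By Lemma 3.1(i), the sets $L_k=\{u\in\mathbb R:\rho_k(F_I(u))\le\alpha\}$ are intervals unbounded below, and $L_k\subseteq L_{k+1}$. The event $\{\tilde P_I\le\alpha\}$ is therefore a countable increasing union of events $E$ with $c_1\le\dots\le c_n$ and $c_k\in L_k$. It suffices to prove
$$
\Pr(E)\le\max_k\rho_k(F_I(c_k)). \tag{2}
$$

**Step 2: one dominating distribution function.** Apply Lemma 6.1 successively to the pairs $(1,2),(1,3),\dots,(1,n)$. For each $u$, these operations only permute the coordinates of $F_I(u)$. They leave the right side of (2) unchanged and do not decrease the left side. We may thus assume that $F_1\ge F_j$ for all $j$.

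**Step 3: decomposition by the last crossing.** Let $K=\max\{k:P_{(k)}\le c_k\}$, with $K=0$ outside $E$. Let $K'$ be the same quantity computed after $P_1$ is replaced by $-\infty$. Then $K'\ge1$ always. For a set $S$ of size $k\ge1$, define
$$
B_S=\bigl\{\#\{j\notin S:P_j\le c_l\}<l-k\text{ for all }k<l\le n\bigr\},\qquad Q(S)=\Pr(B_S).
$$
If $K=k$, exactly $k$ of the $p$-values are at most $c_k$, since otherwise $P_{(k+1)}\le c_{k+1}$. It follows that $\{K=k\}$ is the disjoint union, over $|S|=k$, of the events
$$
\{P_j\le c_k\text{ for all }j\in S\}\cap B_S .
$$
The same description holds for $K'$, with $S$ required to contain 1 and no condition on $P_1$.

Fix $k$ and write $x=F_I(c_k)$. The event $B_S$ involves only variables outside $S$, so independence gives
$$
\Pr(K'=k)=\sum_{T\not\ni1,\ |T|=k-1}x_T\,Q(T\cup\{1\}), \tag{3}
$$
$$
\Pr(K=k)=x_1\Pr(K'=k)+\sum_{S\not\ni1,\ |S|=k}x_S\,Q(S). \tag{4}
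$$

**Step 4: comparison.** Let $S=T\cup\{j\}$ with $j\notin T$ and $1\notin S$. The events $B_S$ and $B_{T\cup\{1\}}$ impose the same condition, except that the first uses $P_1$ where the second uses $P_j$. Increasing a variable preserves this condition, and $P_j$ is stochastically at least as large as $P_1$. Hence $Q(S)\le Q(T\cup\{1\})$.

Apply Lemma 6.2 with $y=(x_2,\dots,x_n)$. Since $x_1=x^*$, equations (3) and (4) give
$$
\Pr(K=k)\le\{x_1+q_k(y)\}\Pr(K'=k)=\rho_k(F_I(c_k))\Pr(K'=k). \tag{5}
$$
Summing over $k=1,\dots,n$ and using $\sum_k\Pr(K'=k)=1$ proves (2). ∎

### 6.3 Proof of Proposition 3.1

Put $\beta=\rho_k(x)$. Lemma 3.1 gives $rt/k<\beta\le nt/k$, and $r\ge kd$ gives $n\le r(k+1)/k$. Therefore
$$
\frac{(k-1)\beta}r\le(1-k^{-2})t,\qquad\frac{(k+1)\beta}n>t .
$$
Choose a positive $\alpha\in(\psi_k(x),\beta)$ so close to $\beta$ that $(k+1)\alpha/n>t$. Set
$$
c_l=l\alpha/r\quad(l<k),\qquad c_k=t,\qquad c_l=l\alpha/n\quad(l>k).
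$$
Then $c_1<\dots<c_n=\alpha<1$.

Take independent variables supported on $\{c_1,\dots,c_n,1\}$ with the following distribution functions.

- For $l<k$, the vector $F_I(c_l)$ has its first $r$ coordinates equal to $c_l$ and the others zero.
- $F_I(c_k)=x$.
- For $l>k$, all coordinates of $F_I(c_l)$ equal $c_l$.

These vectors increase with $l$, and $F_j(u)\le u$. Also $F_1\ge F_j$ for all $j$, and $\rho_l(F_I(c_l))=\alpha$ for $l\ne k$.

At each rank $l$, all terms of positive weight in (3) and (4) have the same value of $Q$. For $l<k$, this holds because they use only the first $r$ variables, which are identically distributed. For $l\ge k$, it holds because all the $F_j$ agree at $c_{l+1},\dots,c_n$. So (5) is an equality at every rank, and
$$
\Pr(E)=\alpha+(\beta-\alpha)\Pr(K'=k)\ge\alpha+(\beta-\alpha)\,t^{k-1}(1-\alpha)^{n-k}>\alpha .
$$
Since each $\psi_l$ is nondecreasing and $\psi_l(F_I(c_l))\le\alpha$, the test based on $\psi$ rejects on $E$.

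If all $z_j\ge(1-k^{-2})t$, then $c_{k-1}<z_j<c_k$. Move the first atom of $P_{r+j}$ from $t$ to $z_j$. This changes none of the vectors $F_I(c_l)$, and Assumption 2.1 now holds. ∎

### 6.4 Proof of Theorem 3.2

We prove the following deterministic statement for nonempty $I$:
$$
\tilde P_I>\alpha\ \Longrightarrow\ I\text{ is feasible and no }H_i\text{ with }i\in I\text{ is rejected}. \tag{6}
$$
Suppose that $\tilde P_I>\alpha$ and $k=|I\cap R(u)|\ge1$. Then $P_{(k:I)}\le u$. After appending zeros and permuting coordinates, $F_I(u)$ is coordinatewise at most $x(u,k)$. By Lemma 3.1(i),
$$
\alpha<\rho_k\bigl(F_I(P_{(k:I)})\bigr)\le\rho_k(F_I(u))\le\rho_k(x(u,k)).
$$
Hence $k\le\kappa(u)$, and $I$ is feasible. For $i\in I$ we also have
$$
\sum_{j\in I}F_j(P_i)\ge\rho_1\bigl(F_I(P_{(1:I)})\bigr)>\alpha ,
$$
so $H_i$ is retained. This proves (6).

The theorem is trivial if $I_0$ is empty. Otherwise Theorem 3.1 gives $\Pr(\tilde P_{I_0}>\alpha)\ge1-\alpha$, and (6) applies. ∎

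### 6.5 Proof of Theorem 3.3

*The procedures of [22].* It suffices to treat the modified Hochberg procedure. If it rejects $H_i$, then $A_r\le\alpha$ for some $r$ with $u=P_{(r)}\ge P_i$. All coordinates of $x(u,k)$ are at most $u$, and $F_{(r)}(u)=u$. By Lemma 3.1(iv), for every $k\le|R(u)|$,
$$
\rho_k(x(u,k))\le u+\sum_{j\notin R(u)}F_j(u)\le A_r\le\alpha .
$$
Thus $\kappa(u)=0$. Since $i\in R(u)$, no feasible set contains $i$, and $H_i$ is rejected.

*Hommel's procedure.* We show that every feasible set has at most $h$ elements. Suppose that $I$ is feasible with $|I|=n>h$. By the definition of $h$, there is $k\le n$ with $u=P_{(m-n+k)}\le k\alpha/n$. Put $w=m-|R(u)|$, so that $w\le n-k$.

For $k\le l\le|R(u)|$, the vector $x(u,l)$ has $l+w$ coordinates, each at most $u$. By Lemma 3.1(iii),
$$
\rho_l(x(u,l))\le(1+w/l)\,u\le nu/k\le\alpha .
$$
Hence $\kappa(u)\le k-1$ and $|I|\le\kappa(u)+w\le n-1$, a contradiction.

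If $hP_i\le\alpha$, every feasible $I$ therefore has $\sum_{j\in I}F_j(P_i)\le hP_i\le\alpha$, and $H_i$ is rejected.

*Identical distributions.* In this case $F_j(P_i)=P_i$ for all $i$ and $j$, so $\tilde P_I$ is the Simes statistic by Lemma 3.1(iii). If Hommel's procedure retains $H_i$, some $I\ni i$ has $\tilde P_I>\alpha$. By (6), Procedure 3.2 retains $H_i$ too. ∎

### 6.6 Proof of Theorem 3.4

Put $b=2\alpha/3-a$, and give $(P_1,P_3)$ the following joint probabilities.

| | $P_3=\alpha/2$ | $P_3=\alpha$ | $P_3=1$ |
|---|---|---|---|
| $P_1=a$ | $3a/4$ | $a/4$ | $0$ |
| $P_1=2\alpha/3$ | $3b/4$ | $b/4$ | $0$ |
| $P_1=\alpha$ | $0$ | $\alpha/3$ | $0$ |
| $P_1=1$ | $0$ | $0$ | $1-\alpha$ |

Independently, let $P_2$ equal $a,\alpha,1$ with probabilities $a,\alpha-a,1-\alpha$. The marginals satisfy Assumption 2.1.

All $2\times2$ minors of the table are nonnegative. Hence the joint mass function $\mu$ of the three variables satisfies $\mu(p\vee p')\,\mu(p\wedge p')\ge\mu(p)\,\mu(p')$, and so does its restriction to any set $\{P_i\le v\}$. By the FKG inequality [6], nondecreasing functions are nonnegatively correlated under a law with this property. For $u<v$, apply this to $\phi$ and $1\{P_i>u\}$, conditionally on $P_i\le v$. The result is $E(\phi\mid P_i\le u)\le E(\phi\mid P_i\le v)$, which is Assumption 2.3.

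A rejection occurs in each of the following cases.

- If $P_1=a$ or $P_2=a$, the modified Bonferroni procedure rejects, because $\sum_jF_j(a)=2a<\alpha$.
- If $P_3=\alpha/2$, then $P_1\le2\alpha/3$. So $P_{(2)}\le2\alpha/3$ and $h\le2$, and Hommel's procedure rejects $H_3$.
- If all three $p$-values are at most $\alpha$, then $h=0$, and Hommel's procedure rejects every hypothesis.

Let $B=\{P_1=a\}\cup\{P_3=\alpha/2\}$, which has probability $\beta=\alpha/2+a/4$. It is contained in the event $D=\{P_1\le\alpha,\ P_3\le\alpha\}$, which has probability $\alpha$. The events $B\cup\{P_2=a\}$ and $(D\setminus B)\cap\{P_2=\alpha\}$ are disjoint, and each forces a rejection. Therefore
$$
\mathrm{FWER}\ge a+\beta-a\beta+(\alpha-a)(\alpha-\beta)=\alpha+(1-\alpha)\Bigl(\frac{5a}4-\frac\alpha2\Bigr).\qquad∎
$$

### 6.7 Proof of Proposition 3.2

*Consistency.* Raising $\alpha$ cannot raise any $\kappa(u)$, so it cannot create a feasible set. It also makes the inequality in step 2 harder to satisfy.

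*Monotonicity.* A feasible set satisfies $|I\cap R(u)|\le\kappa(u)$ for every $u\in[0,1]$. This is trivial if $R(u)$ is empty. Otherwise the largest $p$-value $v\le u$ has $R(v)=R(u)$ and $\kappa(v)\le\kappa(u)$.

Now lower one $p$-value, and mark the new quantities with bars. Let $I$ be feasible for the new data, and fix $u$ with $R(u)\ne\emptyset$ and $\bar R(u)\ne R(u)$. Then $\bar R(u)$ has one extra element. Put $k=\bar\kappa(u)$, so that $|I\cap R(u)|\le k$.

- If $1\le k\le|R(u)|$, then up to order $\bar x(u,k)$ is obtained from $x(u,k)$ by deleting a coordinate. Hence $\kappa(u)\ge k$.
- If $k=|R(u)|+1$, then $\bar x(u,k)$ and $x(u,k-1)$ both list all $m$ values $F_j(u)$. Since $\rho_{k-1}\ge\rho_k$, we get $\kappa(u)=|R(u)|$.

In both cases, and trivially when $k=0$, we have $|I\cap R(u)|\le\kappa(u)$. At all other $u$ the old constraint is empty or equal to the new one. So $I$ was feasible for the old data. The sums in step 2 have not increased, and hence no rejection is lost.

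*Computation.* At an observed value $u$, every vector $x(u,k)$ has maximum $u$. Passing from $k$ to $k+1$ appends one coordinate to $x(u,k)'$, and all its elementary symmetric polynomials can be updated in $O(m)$ operations. All the values $\kappa(P_i)$ therefore cost $O(m^3)$ operations.

The feasible sets form a matroid. They are closed under taking subsets. If $I$ and $J$ are feasible with $|I|<|J|$, choose $j\in J\setminus I$ with the largest $p$-value. Any $R(u)$ containing $j$ contains all of $J\setminus I$, and so
$$
|(I\cup\{j\})\cap R(u)|\le|I\cap J\cap R(u)|+|I\setminus J|+1\le|J\cap R(u)|\le\kappa(u).
$$
Thus $I\cup\{j\}$ is feasible.

The greedy algorithm maximizes any nonnegative additive weight over the independent sets of a matroid [4]. If $\{i\}$ is feasible, apply it to the matroid contracted at $i$, with weights $F_j(P_i)$. This is the algorithm of Section 3.4. It takes $O(m^2)$ operations for each $i$. ∎
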